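# The VPN problem with concave costs: query complexity and exact solvability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fiorini, Oriolo, Sanità, and Theis [SIAM J. Discrete Math., 24 (2010), pp. 1080–1090] gave a constant-factor approximation algorithm for symmetric virtual private network design with a concave nondecreasing cost function $f$, given by a value oracle. We determine how many values of $f$ an algorithm must see, even with randomization and unlimited time. If the total demand is $B\ge16$ and $\varepsilon>0$ is small, then $\Theta(\varepsilon^{-1/2}\log(1+B\sqrt\varepsilon))$ queries are necessary and sufficient for expected ratio $1+\varepsilon$. An exact solution needs $\Omega(B)$ queries already on a planar graph of treewidth at most three with $O(\log B)$ vertices. For the single-source version there is a constant $\rho_0>1$ such that every fixed ratio strictly between $1$ and $\rho_0$ takes $\Theta(\log B)$ queries, while ratio $\rho_0$ takes none.

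We also classify the case $f(x)=\varphi(x/B)$, where $\varphi$ is fixed and efficiently computable. The problem is NP-hard on planar graphs unless $\varphi$ is linear on $[0,1/2]$. It is NP-hard on planar graphs of treewidth at most three unless $\varphi$ is a rent-or-buy function there.

**Key words.** network design, concave cost, value oracle, lower bound, treewidth

**AMS subject classifications.** 90C27, 68Q17, 68W25

## 1. Introduction

A *network* consists of a connected undirected graph $G=(V,E)$, lengths $c\in\mathbb Q_+^E$, and demands $b\in\mathbb Z_+^V$. Vertices of positive demand are *terminals*, and $B=\sum_v b_v$. Demands are written in binary, so $B$ may be exponential in the size of the network. A *cost function* is a concave nondecreasing function $f:[0,B]\to\mathbb R_+$ with $f(0)=0$.

The *concave symmetric virtual private network design* problem (csVPN) asks for a path between each pair of terminals and a capacity $\gamma_e\in[0,B]$ on each edge. The capacities must accommodate, along these paths, every symmetric traffic matrix in which each terminal $v$ has total traffic at most $b_v$. The objective is to minimize $\sum_e c_ef(\gamma_e)$.

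Its single-source counterpart is the *nondecreasing concave routing* problem (ndCR). Here a root $r$ is given, and every other terminal $v$ sends $b_v$ units to $r$ along one simple path. If $x_e$ is the resulting load on $e$, the objective is to minimize $\sum_e c_ef(x_e)$.

Following Fiorini, Oriolo, Sanità, and Theis [5], we let $f$ be given by an oracle that returns the rational number $f(x)$ for a rational $x$. For either problem, let $Q(B,\rho)$ be the least $q$ for which some randomized algorithm makes at most $q$ queries in every run and has expected cost at most $\rho\cdot\mathrm{OPT}$ on every instance of total demand $B$. The algorithm knows the network, and its running time is not restricted.

We also consider cost functions that are known in advance. A *shape* is a nonzero concave nondecreasing function $\varphi:[0,1]\to\mathbb R_+$ with $\varphi(0)=0$ that can be evaluated at a rational $x$, to within $2^{-p}$, in time polynomial in $p$ and the size of $x$. The problem csVPN($\varphi$) consists of the instances with $f(x)=\varphi(x/B)$. A shape is *rent-or-buy* if $\varphi(x)=\min\{\mu x,M\}$ on $(0,1/2]$ for some $0<\mu\le\infty$ and $M>0$. This includes linear costs and, for $\mu=\infty$, the Steiner tree problem.

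### 1.1. Previous work

Goyal, Olver, and Shepherd [8] proved that for linear costs some optimal virtual private network is a tree. By [4, 12], the linear problem is therefore solvable in polynomial time. Fiorini et al. [5] extended the tree theorem to concave costs and reduced csVPN to ndCR. They obtained a 24.92-approximation by selecting $O(\log B)$ values of $f$, using $O(\log^2B)$ queries, and passing them to the algorithm of Grandoni and Italiano [9]. They also gave a better ratio for rent-or-buy costs. See [11] for later work on approximation.

Goel and Post [7], improving on Goel and Estrin [6], showed that ndCR has a constant-factor approximation that makes no queries at all. Magnanti and Stratila [13] showed that $O(\varepsilon^{-1}\log B)$ linear pieces approximate a cost function on $[1,B]$ within $1+\varepsilon$, and that $\sqrt x$ requires $\Omega(\varepsilon^{-1/2}\log B)$ pieces. This is the closest lower bound to ours, and we also use a function that grows like $\sqrt x$. However, it concerns approximating the function. As [7] shows, finding a good network can require much less information.

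The known hardness results for csVPN come from the Steiner tree problem [5] and from rent-or-buy functions chosen to suit the instance [10]. Exact polynomial algorithms in the oracle model exist for single-source concave-cost flows in planar graphs with the terminals on a bounded number of faces [3], and in acyclic grids with a bounded number of rows [1].

### 1.2. Our contribution

First, we determine the query complexity of approximation. For both problems, all $B\ge16$, and all $0<\varepsilon\le2^{-14}$,
$$Q(B,1+\varepsilon)=\Theta\big(\varepsilon^{-1/2}\log(1+B\sqrt\varepsilon)\big).$$
For ndCR we also settle every fixed ratio in terms of the best ratio $\rho_0$ attainable without queries: improving on $\rho_0$ by any fixed amount takes $\Omega(\log B)$ queries. We do not determine the value of $\rho_0$.

Second, we show that an exact algorithm must read a constant fraction of the $B$ relevant values of $f$, even on a planar graph of treewidth at most three with $O(\log B)$ vertices. This bound is unconditional and exponential in the number of vertices. In particular, the algorithms of [1, 3] have no counterpart for planar graphs of bounded treewidth.

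Third, we show that the two special cases singled out in [5] are the only tractable ones, unless P = NP. Every shape that is not linear on $[0,1/2]$ is NP-hard on planar graphs. Every shape that is not rent-or-buy is NP-hard on planar graphs of treewidth at most three. Rent-or-buy shapes with rational $M/\mu$ are polynomial on graphs of bounded treewidth.

### 1.3. Outline

Section 2 treats approximation. In section 3 we build a network that computes a square, and use it to hide an optimum among $\Omega(B)$ tied solutions. In section 4 the same network gives the classification of shapes.

### 1.4. Trees and chords

For a spanning tree $T$ and a vertex $r$, the *load* $x_e$ of $e\in T$ is the total demand that $e$ separates from $r$. Let
$$\tau(r)=\min_T\sum_{e\in T}c_ef(x_e).$$
The optimum of ndCR with root $r$ is $\tau(r)$; see [5, section 4]. The optimum of csVPN is attained by a tree with capacities $\min\{x_e,B-x_e\}$, and it equals $\min_r\tau(r)$ [5, Corollary 2.6 and Lemma 3.2].

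Call a network *rooted* if $b_r\ge B/2$. Both optima then equal $\tau(r)$. All networks in our lower bounds are rooted, so our query bounds apply to both problems.

The *midpoint excess* of a concave function $f$ on $[y,y']$ is $f(\frac{y+y'}2)-\frac{f(y)+f(y')}2$. We use two elementary facts. On an interval, $f$ exceeds its chord by at most twice the midpoint excess. Replacing a cost function by its chord on an interval gives another cost function.

## 2. The query complexity of approximation

### 2.1. Ratios close to one

The upper bound is a standard adaptive subdivision, in the manner of the sandwich algorithm [14].

**Lemma 2.1.** *For $0<\varepsilon\le1$, one can find with $O(\varepsilon^{-1/2}\log(1+B\sqrt\varepsilon))$ queries a cost function $\tilde f$ such that $\tilde f\le f\le(1+\varepsilon)\tilde f$ on $\{0,\dots,B\}$.*

*Proof.* Consider the intervals $[X,\min\{2X,B\}]$ for $X=1,2,4,\dots$, up to $B$. If $X\le\varepsilon^{-1/2}$, query all integers in the interval. Otherwise query its endpoints and midpoint, and recurse on both halves whenever the midpoint excess is greater than $\varepsilon f(X)/2$. Let $\tilde f$ interpolate linearly between $0$ and the queried points. On an interval of the second kind, $f-\tilde f\le\varepsilon f(X)\le\varepsilon\tilde f$.

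The midpoint excess of an interval is at most a quarter of its length times the drop in slope across it. To the right of $X$, all slopes lie in $[0,f(X)/X]$. Hence the excesses at recursion depth $k$ sum to at most $2^{-k}f(X)/4$, and at most $\min\{2^k,2^{-k}/\varepsilon\}$ intervals are split at that depth. Summing over $k$, each $X$ accounts for $O(\min\{X,\varepsilon^{-1/2}\})$ queries. Summing over $X$ gives the bound. ∎

For the lower bounds we choose $f$ at random, as in Yao's method [15].

**Lemma 2.2.** *Fix a network. Let $f$ be a random cost function determined by independent, finitely valued variables $\beta_1,\dots,\beta_J$, with each value $f(x)$ depending on at most one of them. Suppose that*
$$\mathrm{OPT}(h)=\sum_{j=1}^JO_j(h)$$
*for all $h$ in the convex hull of the possible functions, where $O_j$ involves only arguments $x$ for which $f(x)$ is determined by $\beta_j$. Suppose also that $O_j(\mathbb Ef)\ge\mathbb E\,O_j(f)+\nu$ for all $j$, where $\nu\ge0$. Then every algorithm making at most $q$ queries has expected cost at least $\mathbb E\,\mathrm{OPT}(f)+(J-q)\nu$.*

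*Proof.* Fix the random bits of the algorithm. Reveal $\beta_j$ whenever a queried value depends on it, and condition on everything revealed during the run. The unrevealed variables keep their distributions, and the output is fixed.

The cost of a fixed solution is linear in $f$. Its conditional expectation is therefore its cost under the conditional mean $h$ of $f$, which is at least $\mathrm{OPT}(h)$. For revealed indices we have $O_j(h)=O_j(f)$. For the others, of which there are at least $J-q$, we have $O_j(h)=O_j(\mathbb Ef)$. Thus $\mathrm{OPT}(h)$ exceeds the conditional expectation of $\mathrm{OPT}(f)$ by at least $(J-q)\nu$. ∎

**Theorem 2.3.** *For csVPN and ndCR, all $B\ge16$, and all $0<\varepsilon\le2^{-14}$, we have $Q(B,1+\varepsilon)=\Theta(\varepsilon^{-1/2}\log(1+B\sqrt\varepsilon))$. The lower bound holds on outerplanar graphs.*

*Proof.* For the upper bound, output a tree solution that is optimal for the function $\tilde f$ of Lemma 2.1.

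For the lower bound, let $g(x)=x$ on $[0,1]$. For $X=1,4,16,\dots$ and $x\in[X,4X]$, let
$$g(x)=\sqrt X\,\psi(x/X),\qquad \psi(t)=1+\tfrac49(t-1)-\tfrac1{27}(t-1)^2.$$
Since $\psi(4)=2$ and $\psi'(4)=\psi'(1)/2>0$, this is a cost function. It equals $\sqrt x$ at the powers of $4$.

Let $P$ be the largest power of $4$ with $648P^2\varepsilon<1$, so that $P\ge4$. For each power $X$ of $4$ with $4\le X\le B/4$, put $d=\max\{1,X/P\}$ and cut $[X,2X]$ into intervals of length $2d$. Number all these intervals from left to right as $[x_j-d_j,x_j+d_j]$, $j=1,\dots,J$, and let $X_j$ be the corresponding value of $X$. Then
$$J=\tfrac12\sum_X\min\{X,P\}=\Omega\big(\varepsilon^{-1/2}\log(1+B\sqrt\varepsilon)\big).$$
The midpoint excess of $g$ on interval $j$ is $H_j=\sqrt{X_j}\,(d_j/X_j)^2/27$.

Obtain $f$ from $g$ by replacing it with its chord on each interval, independently with probability $1/2$. No power of $4$ is interior to an interval, so $f(d_j)=\sqrt{d_j}$ always.

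The graph is a chain of triangles $p_jt_jp_{j+1}$, $j=1,\dots,J$, with root $p_{J+1}$. Give $t_j$ demand $d_j$, and give $p_j$ demand $x_j-d_j-x_{j-1}$, where $x_0=0$. The root has demand $B-x_J\ge B/2$. The edges $p_jp_{j+1}$ and $p_jt_j$ have length $1/\sqrt{X_j}$. The edge $t_jp_{j+1}$ has length $(1+\lambda_j)/\sqrt{X_j}$, where
$$\lambda_j\sqrt{d_j}=g(x_j)-g(x_j-d_j)-H_j/2\ge0.$$

A spanning tree omits one edge from each triangle. Dropping the index $j$ and the factor $1/\sqrt X$, the three choices cost
$$f(d)+f(x),\qquad f(x-d)+(1+\lambda)f(d),\qquad f(x-d)+(1+\lambda)f(x),$$
regardless of the choices in the other triangles. The third is at least the first. Hence the optimum is the sum of the terms
$$O_j(f)=\frac{\sqrt{d_j}+\min\{f(x_j),\,g(x_j)-H_j/2\}}{\sqrt{X_j}}\le3,$$
and the same formula holds for averages of the possible functions.

The value $f(x_j)$ is equally likely to be $g(x_j)$ or $g(x_j)-H_j$. Therefore
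$$O_j(\mathbb Ef)-\mathbb E\,O_j(f)=\frac{H_j}{4\sqrt{X_j}}\ge\frac1{108P^2}.$$
By Lemma 2.2, an algorithm with at most $J/2$ queries exceeds the optimum in expectation by at least $J/(216P^2)>3J\varepsilon\ge\varepsilon\,\mathbb E\,\mathrm{OPT}(f)$. Thus $Q(B,1+\varepsilon)>J/2$. ∎

### 2.2. Every fixed ratio

An ndCR algorithm that makes no queries assigns to each network a distribution on its finitely many routings. Let $\rho_0$ be the least ratio of such an algorithm. It is finite by [7], it is attained by compactness, and it exceeds $1$ by Theorem 2.3. The next theorem shows that $o(\log B)$ queries give no better guarantee than none.

**Theorem 2.4.** *For ndCR and fixed $\rho\ge1$, as $B\to\infty$,*
$$Q(B,\rho)=\begin{cases}\Theta(B)&\text{if }\rho=1,\\ \Theta(\log B)&\text{if }1<\rho<\rho_0,\\ 0&\text{if }\rho\ge\rho_0.\end{cases}$$
*The first two cases also hold for csVPN.*

*Proof.* For $\rho=1$, querying all integers suffices, and Theorem 2.3 with $\varepsilon=B^{-2}$ gives the lower bound. In view of Lemma 2.1, only the lower bound for $1<\rho<\rho_0$ remains.

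Choose a network $\mathcal N$, of total demand $B_0$, on which no distribution of routings has ratio $\rho$ for all cost functions. On the integers, every cost function is a non-negative combination of the functions $\min\{x,M\}$, $M=1,\dots,B_0$. As observed in [6], a distribution with ratio $\rho$ for these functions would have ratio $\rho$ for all.

Write $\mathrm{cost}_M$ and $\mathrm{OPT}_M$ for cost and optimum under $\min\{x,M\}$. The convex hull of the vectors $(\mathrm{cost}_M(\mathcal R))_M$, over all routings $\mathcal R$, thus misses the set $\{z:z_M\le\rho\,\mathrm{OPT}_M\text{ for all }M\}$. Separation gives rational weights $w_M\ge0$ such that
$$\sum_Mw_M\,\mathrm{cost}_M(\mathcal R)>\rho\sum_Mw_M\,\mathrm{OPT}_M\quad\text{for all }\mathcal R.$$
Put $g_M(0)=0$ and $g_M(k)=w_M\min\{k,M\}+\zeta(k+1)$ for $k=1,\dots,B_0$. If $M$ is uniformly random and $\zeta>0$ is a sufficiently small rational, then the numbers
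$$\alpha'=\mathrm{OPT}_{\mathcal N}(\mathbb Eg_M),\qquad \alpha=\mathbb E\,\mathrm{OPT}_{\mathcal N}(g_M)$$
satisfy $\alpha'>\rho\alpha$.

We place independent copies of this uncertainty at different scales. Let $C$ be a large integer constant, and let $J=\Omega(\log B)$ be maximal with $C^{4J+2}\le B$. Choose $M_1,\dots,M_J$ independently and uniformly. Let $f$ interpolate linearly between $(0,0)$ and the points
$$(C^{4j-2},C^{2j-1}),\qquad (kC^{4j},\,C^{2j}g_{M_j}(k))\quad(1\le k\le B_0),\qquad (C^{4j+2},C^{2j+1})$$
for $j=1,\dots,J$, and let it be constant afterwards. Each value of $f$ depends on at most one $M_j$.

To check that $f$ is a cost function, measure the slopes at scale $j$ in units of $C^{-2j}$ and let $C\to\infty$. The first slope is $g_{M_j}(1)+o(1)$. The middle slopes are nonincreasing and lie in $[\zeta,\,g_{M_j}(1)-\zeta]$. The last slope is $(1+o(1))/C$, and the first slope of the next scale is $O(C^{-2})$. The initial segment, from $0$ to $C^2$, has slope $1/C$, whereas the segment after it has slope $O(C^{-2})$. So $f$ is concave and nondecreasing when $C$ is large.

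Take $J$ copies of $\mathcal N$ and identify their roots. In copy $j$, multiply the demands by $C^{4j}$ and divide the lengths by $C^{2j}$. The demands outside the root total at most $2B_0C^{4J}\le B/2$. Give the root the remainder.

Copy $j$ contributes exactly $\mathrm{OPT}_{\mathcal N}(g_{M_j})$ to the optimum, and Lemma 2.2 applies with $\nu=\alpha'-\alpha$. An algorithm with ratio $\rho$ therefore satisfies $(J-q)(\alpha'-\alpha)\le(\rho-1)J\alpha$. This gives
$$q\ge J\,\frac{\alpha'-\rho\alpha}{\alpha'-\alpha}=\Omega(\log B).\qquad∎$$

## 3. An exponential lower bound

The graph in Theorem 2.3 has a separate triangle for each hidden value. We now make a single edge test $\Omega(B)$ values. For this, the rest of the network must have a cost that is convex in the load of that edge and cancels the concavity of $f$.

### 3.1. Clients and switches

In this subsection demands may be rational. They can be made integral by rescaling the argument of $f$.

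Consider a network with root $r$, called the *base*, together with a set of *clients*. Client $t$ has a demand $y_t>0$ and a nonempty set of *options*. An option is a base vertex $v$ with a fee $\theta(t,v)\ge0$. A *plan* chooses an option for each client, adds the client's demand to that vertex, and chooses a spanning tree of the base. Its cost is the sum of the fees and the cost of the tree. Let $\Pi$ be the least cost of a plan.

**Lemma 3.1.** *Let $y$ be the smallest positive demand, suppose $f(y)>0$, and let $\Lambda>\Pi/f(y)$. Make each client $t$ a vertex, joined to each of its options $v$ by an edge of length $\Lambda+\theta(t,v)/f(y_t)$. In the resulting network, $\tau(r)=\Pi+\Lambda\sum_tf(y_t)$.*

*Proof.* Plans correspond to spanning trees in which all clients are leaves, and the costs differ by $\Lambda\sum_tf(y_t)$.

In any spanning tree, the edge from $t$ towards $r$ has load at least $y_t$. If some other edge at a client has positive load, the tree costs at least $\Lambda\sum_tf(y_t)+\Lambda f(y)$ and is not optimal. Otherwise, delete all these other edges. The pieces cut off have no demand, so they can be reconnected through base edges at no cost. All clients are then leaves. ∎

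We next define a *chain of switches*. Its data are positive integers $a_1,\dots,a_m$ with sum $A$, an integer $U$, positive numbers $\xi,\omega,Z,L_1,\dots,L_m$, non-negative numbers $Z',\ell$, fees $\theta_1^1,\dots,\theta_m^1$, and affine functions $p_i+s_ix$ with $s_i>0$ for $0\le i\le m$. Put
$$\Delta_i=\frac{2a_i}{s_{i-1}},\qquad S_i=L_is_i+\sum_{k>i}L_k(s_{k-1}+s_k),$$
$$D_i=L_i+\sum_{k>i}(2L_k+\Delta_k)+\ell,\qquad D=\sum_{k=1}^m(2L_k+\Delta_k),$$
$$\theta_i^0=\theta_i^1+\xi a_i(a_i-2U-S_i)-\Delta_ip_{i-1}.\tag{3.1}$$

The base has vertices $v_0,\dots,v_m,r$ and $w_i^j$, for $1\le i\le m$ and $j\in\{0,1\}$. Its edges are $v_{i-1}w_i^j$ of length $L_i+j\Delta_i$, $w_i^jv_i$ of length $L_i$, and $v_mr$ of length $\ell$. Apart from the root, only $v_0$ and $v_m$ have demands, namely $Z$ and $Z'$. For each $i$ and $j$ there is a client $t_i^j$ of demand $\omega+j\xi a_i$. Its options are $w_i^j$, with fee $0$, and $r$, with fee $\theta_i^j$.

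After applying Lemma 3.1 and deleting $r$, we are left with a chain of 4-cycles with pendant vertices, which is outerplanar. The whole graph is therefore planar and has treewidth at most three. It has $5m+2$ vertices.

**Lemma 3.2.** *Suppose that the slopes of $f$ to the right of $Z$ are at most $\bar s$, and that*

(a) *$\bar s\,yD_i<\theta_i^j<L_if(y)$ for all $i,j$, where $y$ is the demand of $t_i^j$;*

(b) *$|f(Z+i\omega+\xi z)-p_i-s_i\xi z|\le\delta$ for $0\le i\le m$ and $0\le z\le A$.*

*Put $K=\sum_{i=1}^m\big(L_i(p_{i-1}+p_i)+\theta_i^1\big)-\xi U^2$. Then $\Pi$ differs by at most $\delta D$ from*
$$K+\min_z\big\{\xi(z-U)^2+\ell f(Z+Z'+m\omega+\xi z)\big\},$$
*where $z$ ranges over the subset sums of $a_1,\dots,a_m$.*

*Proof.* Take an optimal plan. Its path from $v_0$ to $r$ passes through one vertex $w_i^{\sigma_i}$ for each $i$, and $w_i^{1-\sigma_i}$ is a leaf of its tree.

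If $t_i^{1-\sigma_i}$ chose this leaf, moving it to $r$ would save at least $L_if(y)$, which exceeds the fee. If $t_i^{\sigma_i}$ chose $r$, we could move it to $w_i^{\sigma_i}$. This adds $y$ to the loads on a path of length at most $D_i$, all of which are at least $Z$. The increase in cost is at most $\bar syD_i$, which is less than the fee. So $t_i^{\sigma_i}$ chooses $w_i^{\sigma_i}$, and $t_i^{1-\sigma_i}$ chooses $r$.

Every $\sigma\in\{0,1\}^m$ gives a plan of this form. Let $z_i=\sum_{k\le i}\sigma_ka_k$ and $X_i=Z+i\omega+\xi z_i$. The edge $v_mr$ costs $\ell f(X_m+Z')$, and the remaining cost is
$$\sum_{i=1}^m\Big((L_i+\sigma_i\Delta_i)f(X_{i-1})+L_if(X_i)+\theta_i^1+\sigma_i(\theta_i^0-\theta_i^1)\Big).$$
Replacing each $f(X_i)$ by $p_i+s_i\xi z_i$ changes this by at most $\delta D$. Now use (3.1) and the identity $\sum_iL_i(s_{i-1}z_{i-1}+s_iz_i)=\sum_i\sigma_ia_iS_i$. The sum becomes
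$$K+\xi U^2+\xi\sum_{i=1}^m\sigma_i(2a_iz_{i-1}+a_i^2-2Ua_i).$$
Since $\sigma_i(2a_iz_{i-1}+a_i^2)=z_i^2-z_{i-1}^2$, this equals $K+\xi(z_m-U)^2$. ∎

### 3.2. Hiding the optimum

**Theorem 3.3.** *There is a constant $\alpha>0$ such that, for every sufficiently large $B$, some network of total demand $B$ has the following properties. Its graph is planar, has treewidth at most three, and has $O(\log B)$ vertices. For every randomized algorithm for csVPN or ndCR making at most $\alpha B$ queries, there is a cost function for which, with probability at least $1/2$, the output costs at least*
$$\Big(1+\frac{\alpha}{B^2\log B}\Big)\mathrm{OPT}.$$

*Proof.* Let $N=2^m$ be the largest power of two with $8N\le B$. Put $F=20N$ and $Y=N+m$. Define $f_0(0)=0$ and, at integer arguments,
$$f_0(x)=F+x\quad(1\le x\le Y),\qquad f_0(Y+z)=F+Y+z-\frac{z^2}{2N}\quad(0\le z\le N).$$
Interpolate linearly, and let $f_0$ be constant from $Y+N$ on. For $1\le k<N$, obtain $f_k$ by replacing $f_0$ with its chord on $[Y+k-1,Y+k+1]$. This lowers the value at $Y+k$ by $1/(2N)$ and changes the value at no other integer. All these functions are cost functions.

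Use the chain of switches with
$$a_i=2^{i-1},\quad U=N,\quad \xi=\omega=Z=1,\quad Z'=N-1,\quad \ell=2N,$$
$$L_i=16a_i,\quad s_i=\bar s=1,\quad p_i=F+1+i,\quad \theta_i^1=8a_iF.$$
The demands outside the root total $2N+2m-1\le B/2$. Give the root the remainder.

Condition (b) of Lemma 3.2 holds with $\delta=0$ for all $f_k$, including $f_0$, because $1+i+z\le Y$. For (a), note that $D_i\le36N$, $S_i\le32N$, and $y\le2a_i$. Also $\theta_i^0=a_i(6F+a_i-2N-S_i-2i)$. Thus
$$yD_i\le72Na_i<84Na_i\le\theta_i^j\le8a_iF<L_if_k(y).$$

The subset sums are $0,\dots,N-1$, and for each of them
$$(z-N)^2+2Nf_0(Y+z)=N^2+2N(F+Y).$$
So all subset sums are tied under $f_0$, and passing to $f_k$ lowers $\Pi$ by exactly one.

We have $\Pi=O(N^2)$, and all the functions agree on the client demands. Lemma 3.1, with $\Lambda=O(N)$, therefore gives a single network for which
$$\mathrm{OPT}(f_k)=\mathrm{OPT}(f_0)-1=O(mN^2)\qquad(1\le k<N).$$

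Consider an algorithm with $q$ queries. Let it finish by also querying the $|E|=O(m)$ capacities, or loads, of its output. Fix its random bits and run it on $f_0$. Each query distinguishes $f_0$ from at most two of the $f_k$. For all but $2(q+|E|)$ values of $k$, the run on $f_k$ is therefore identical, and its output costs at least $\mathrm{OPT}(f_0)=\mathrm{OPT}(f_k)+1$.

If $q\le\alpha B$, with $\alpha$ small and $B$ large, this covers at least half of the values of $k$. Averaging over the random bits gives the theorem. ∎

*Remark.* By Lemma 2.1, $o(B)$ queries suffice as soon as $\varepsilon B^2\to\infty$. The accuracy in Theorem 3.3 is thus best possible up to the factor $\log B$.

## 4. Fixed cost functions

We now drop the oracle. Here NP-hardness refers to computing an optimal solution.

**Theorem 4.1.** *Let $\varphi$ be a shape.*

(i) *If $\varphi$ is linear on $[0,1/2]$, then csVPN($\varphi$) is solvable in polynomial time.*

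(ii) *If $\varphi$ is not linear on $[0,1/2]$, then csVPN($\varphi$) is NP-hard on planar graphs.*

(iii) *If $\varphi$ is rent-or-buy and $M/\mu$ is rational, then csVPN($\varphi$) is solvable in polynomial time on graphs of bounded treewidth.*

(iv) *If $\varphi$ is not rent-or-buy, then csVPN($\varphi$) is NP-hard on planar graphs of treewidth at most three.*

Part (i) is the result of [4, 8, 12], since optimal trees need no capacity above $B/2$. Part (iii) is a routine dynamic program. The work lies in (ii) and (iv), where $\varphi$ need not be smooth and need not have a linear piece.

### 4.1. Almost linear intervals

We normalize demands to be rationals with sum $1$, so that $f=\varphi$. Implicit constants depend only on $\varphi$.

Suppose that $\varphi$ is not linear on $[0,1/2]$. Let $\mu=\lim_{x\downarrow0}\varphi(x)/x\in(0,\infty]$. The right derivative $\varphi'$ is then smaller than $\mu$ somewhere in $(0,1/2)$. If it takes only the values $\mu$ and $0$ there, then $\varphi$ is rent-or-buy.

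Since $\varphi'$ is nonincreasing and right-continuous, we can fix rationals $0<u<u'<1/2$ and $\underline s,\bar s,\mu_0$ with
$$0\le\underline s\le\varphi'(u')\le\varphi'(u)\le\bar s<\mu_0<\mu,$$
and with $\underline s>0$ if $\varphi$ is not rent-or-buy. Put $\kappa=(u'-u)/2$. Fix a rational $y_0\in(0,\kappa]$ such that $\varphi(y)\ge\mu_0y$ for $y\le y_0$.

**Lemma 4.2.** *Let $m\ge0$ be an integer, and let $\omega,\eta>0$ be rationals with $m\omega\le\kappa$ and $\eta\le\kappa$. In time polynomial in $m$ and the sizes of $\omega$ and $\eta$, one can find rationals $Z\in[u,u+\kappa-\eta]$, $p_i$, and $s_i\in[\underline s,\bar s]$ such that*
$$|\varphi(Z+i\omega+x)-p_i-s_ix|=O((m+1)\eta^2)\qquad(0\le i\le m,\ 0\le x\le\eta).$$

*Proof.* Let $\Phi(y)=\sum_{i=0}^m\varphi(y+i\omega)$ and $n=\lfloor2\kappa/\eta\rfloor\ge2$. For $0\le j<n$, put
$$d_j=\Phi(u+(j+1)\eta/2)-\Phi(u+j\eta/2).$$
These numbers lie in $[0,(m+1)\bar s\eta/2]$. Let $\tilde d_j$ approximate $d_j$ within $\eta^2$, by a fixed procedure.

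Repeatedly halve the index range, keeping a half on which the average decrease of $\tilde d_j$ is no larger than on the current range. After $O(\log n)$ steps we obtain an index $j$ with
$$\tilde d_j-\tilde d_{j+1}\le\frac{\tilde d_0-\tilde d_{n-1}}{n-1}=O((m+1)\eta^2).$$

Set $Z=u+j\eta/2$. The number $(d_j-d_{j+1})/2$ is the sum of the non-negative midpoint excesses of $\varphi$ on the intervals $[Z+i\omega,Z+i\omega+\eta]\subseteq[u,u']$. On each interval, $\varphi$ is therefore within $O((m+1)\eta^2)$ of its chord, whose slope lies in $[\underline s,\bar s]$. Take sufficiently precise rational approximations of these chords. ∎

### 4.2. Proof of Theorem 4.1

In both reductions we create a gap in the value of $\Pi$, and the gap is a rational of polynomial size. We then apply Lemma 3.1 and give all unused demand to the root. The lengths $\theta(t,v)/\varphi(y_t)$ may have to be rounded, but this only perturbs the fees. Polynomially many bits suffice to preserve the gap and to detect it from an optimal solution.

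*Proof of (iv).* We reduce from Subset Sum, with positive integers $a_1,\dots,a_m$ of sum $A$ and a positive target $U\le A$. Let $R$ be a large integer constant, and set
$$\omega=\frac{y_0}{2m},\qquad L=\frac{2A}{\underline s\,\omega},\qquad L_i=R^{m+1-i}L,\qquad \theta_i^1=\frac{\bar s+\mu_0}2\,\omega L_i.$$
Let $\eta\le\omega/R$ be specified below. Take $Z,p_i,s_i$ from Lemma 4.2, and build the chain of switches with $\xi=\eta/A$ and $\ell=Z'=0$. The demands outside the root total $Z+2m\omega+\eta\le u'<1/2$.

We check condition (a) of Lemma 3.2. Since $\sum_k\Delta_k\le L\le L_i/R$, we have $D_i=(1+O(1/R))L_i$. By (3.1),
$$|\theta_i^0-\theta_i^1|\le\eta(2A+\bar sD_i)+\Delta_i|p_{i-1}|=O(A+\eta L_i)=O(\omega L_i/R).$$
Every client demand $y$ lies in $[\omega,(1+1/R)\omega]$. After division by $\omega L_i$, the three quantities in (a) are therefore
$$\bar s+O(1/R),\qquad \frac{\bar s+\mu_0}2+O(1/R),\qquad\text{and at least }\mu_0.$$
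So (a) holds when $R$ is large enough.

Condition (b) holds with $\delta D=O(m\eta^2L_1)$. Choose $\eta=\eta_0/(mAL_1)$ for a small constant $\eta_0>0$. Then $\eta\le\omega/R$ and $\delta D\le\xi/10$. By Lemma 3.2, $\Pi\le K+\xi/10$ if $U$ is a subset sum, and $\Pi\ge K+9\xi/10$ otherwise. All numbers have polynomial size. ∎

*Proof of (ii).* We reduce from planar monotone rectilinear 3-SAT, which is NP-complete [2]. In this problem the variables lie on a line, each clause is entirely positive or entirely negative, and a crossing-free drawing is given with the positive clauses above the line and the negative ones below. Let there be $m$ variables, numbered along the line, and $k$ clauses.

Put $\omega=\omega_0/(mk^2)$ for a small constant $\omega_0>0$, and $\eta=k\omega\le y_0$. Lemma 4.2, applied to a single interval, gives $Z,p,s$ such that $\varphi(Z+x)$ is within $\delta=O(k^2\omega^2)$ of $p+sx$ on $[0,\eta]$.

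Use the base of the chain of switches with $L_i=1$ and $\Delta_i=\ell=Z'=0$. Each clause is a client of demand $\omega$. For each variable $i$ in the clause, it has the option $w_i^1$ if the clause is positive and $w_i^0$ if it is negative, with fee $(2i-1)s\omega$. Drawing $w_i^1$ above the line and $w_i^0$ below shows that the resulting graph is planar.

In any plan, the path from $v_0$ to $v_m$ defines a truth assignment $\sigma$. Its $2m$ edges have loads in $[Z,Z+\eta]$. Up to a total error of $2m\delta$, they cost $2mp$, plus $s\omega$ for each use of one of them by a client.

A client at $w_i^{\sigma_i}$ uses $2(m-i)+1$ of these edges. Together with its fee, it contributes $2ms\omega$. A client at $w_i^{1-\sigma_i}$ uses at least $2(m-i)$ of them. It also uses an edge off the path, whose load is at most $y_0$ and which therefore costs at least $\mu_0\omega$ per client.

Put $K=2m(p+ks\omega)$. If the formula is satisfiable, all clients can choose vertices on the path, so $\Pi\le K+2m\delta$. Otherwise every plan has a client off the path, so $\Pi\ge K+(\mu_0-\bar s)\omega-2m\delta$. For small $\omega_0$, the gap is at least $(\mu_0-\bar s)\omega/2$. ∎

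*Proof of (iii).* Return to integer demands. Only the values of $f$ at integers up to $B/2$ matter, so after scaling we may assume $f(x)=\min\{x,M'\}$ with $M'>0$ rational. For $\mu=\infty$, take $M'=1$. It suffices to compute $\tau(r)$, with an optimal tree, for each $r$.

Label each vertex $v$ with a depth in $\{0,\dots,|V|-1\}$ and an *anchor* $a(v)\in V$. Each $v\ne r$ also chooses a neighbor $\pi(v)$ whose depth is one less. The root has depth $0$ and $a(r)=r$. For $v\ne r$, impose the following.

- If $a(v)=v$, require $a(\pi(v))=\pi(v)$ and charge $M'c_{v\pi(v)}$.
- If $a(v)\ne v$, require $a(\pi(v))=a(v)$ and charge $b_v\,\mathrm{dist}(v,a(v))$.

The self-anchored vertices form a subtree that contains $r$ and all anchors. Joining the other vertices to this subtree by a shortest-path forest gives a spanning tree that costs at most the total charge.

Conversely, in an optimal spanning tree, the edges of load at least $M'$ form a subtree containing $r$. Anchor each vertex at the first vertex of this subtree on its path to $r$. The total charge is then at most $\tau(r)$.

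There are polynomially many labels per vertex, and each constraint concerns the two ends of an edge. Dynamic programming over a tree decomposition of bounded width therefore finds a cheapest labeling in polynomial time. ∎
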